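# Smooth Extensions of Functions of Commuting Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $g$ on $\mathbb R^d$ can be applied to $d$ commuting real symmetric $n\times n$ matrices by diagonalizing them simultaneously. For compactly supported $g$ and each fixed order $k$, we extend this functional calculus, linearly in $g$, to matrices that do not commute. One extension has its $k$-th derivative bounded in all Schatten norms by the Besov $B^k_{\infty,1}$ seminorm of $g$, independently of $n$. A second loses no smoothness: its $k$-th derivative, from the Frobenius norm to the operator norm, is at most $C(d,k)\sup\|D^kg\|$. A third satisfies the same bound in the Frobenius norm alone, with an extra factor $\log 2n$. We also show that, for each fixed $n$, a symmetric function of the joint eigenvalues is $\mathcal C^k$ exactly when it is the restriction of a $\mathcal C^k$ function of $d$ arbitrary symmetric matrices.

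**Keywords:** spectral function, commuting matrices, functional calculus, Whitney extension, Schatten norm, perturbation theory.

**2020 Mathematics Subject Classification:** 47A55, 47A60, 15A18, 58C25

## 1 Introduction

Let $A=(A_1,\dots,A_d)$ be commuting real symmetric $n\times n$ matrices, with orthonormal joint eigenvectors $u_1,\dots,u_n$ and joint eigenvalues $x_1,\dots,x_n\in\mathbb R^d$. We study the functions

$$g(A)=\sum_{a=1}^n g(x_a)\,u_au_a^T\qquad\text{and}\qquad F(A)=f(x_1,\dots,x_n),$$

where $g$ is a function on $\mathbb R^d$ and $f$ is symmetric in its $n$ vector arguments. The first is the *joint functional calculus*, the rule for forming functions of compatible observables in quantum mechanics. We call the second a *joint spectral function*.

For $d=1$ both are well understood. Lewis and Sendov [11] proved that $F$ inherits twice differentiability from $f$, computed its Hessian, and conjectured the same transfer for every order. For the classes $\mathcal C^k$, see Ball [5], Sylvester [19], Šilhavý [16] and [8]. The derivatives of $g(A)$ also obey bounds independent of $n$. In the Frobenius norm the $k$-th derivative is controlled by $\sup|g^{(k)}|$. In the operator norm this fails [2], but Peller [14] showed that the Besov class $B^k_{\infty,1}$ suffices.

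For $d\ge2$ the commuting tuples form a singular variety, and a typical perturbation leaves it. Within the variety, Lipschitz estimates independent of $n$ are known [3, 9, 13]. Bickel [6] obtained first derivatives along curves, and higher derivatives when $d=2$. To use ordinary differential calculus, however, we need an extension to all tuples.

The classical candidates are the Weyl calculus [4] and the ordered calculus. The Weyl calculus loses derivatives. The ordered calculus has divided-difference formulae for each fixed $n$ [20], but these are not uniform in $n$. For $g\in B^1_{\infty,1}$, it has no uniform Lipschitz estimate in the Schatten $p$-norm when $d=2$ and $p>2$ (Aleksandrov, Nazarov and Peller [1]). When $d=3$ it has none for any $p$ (Peller [15]).

We show that these failures can be avoided by choosing a different extension. For compactly supported $g$ and arbitrary $d$ and $k$, Theorem 3.2 gives an extension that satisfies Peller's one-variable estimates in every Schatten norm. Our main result, Theorem 4.3, treats the class $\mathcal C^k$ itself. It gives an extension $G$ with

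$$\|D^kG(A)[H,\dots,H]\|_{\rm operator}\le C(d,k)\,\sup\|D^kg\|\;\|H\|_{\rm Frobenius}^k$$

for all $n$ and all tuples $A$ and $H$. This is a Whitney extension theorem whose constant stays bounded as the dimension $dn(n+1)/2$ grows with $n$. As in Whitney's construction [18], we smooth $g$ at a scale that depends on the point. The main task is to find a substitute for the distance to the commuting tuples that is smooth uniformly in $n$.

Section 5 transfers the class $\mathcal C^k$ to joint spectral functions. Our results have two limitations. If the left side above is also measured in the Frobenius norm, our bound has a factor $\log 2n$. For general symmetric $f$, we obtain constants independent of $n$ only at second order.

## 2 Notation and preliminary lemmas

The positive integers $d$ and $k$ are fixed. The letter $C$ denotes constants that depend only on $d$ and $k$, and **never on $n$**.

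Let $S^n$ be the space of real symmetric $n\times n$ matrices and $S^n_d$ the space of $d$-tuples of them. We write $\|\cdot\|_p$ for the Schatten norms, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ the operator norm. For a tuple, $\|A\|_p^2=\sum_l\|A_l\|_p^2$. For $\xi,m\in\mathbb R^d$ we put $\xi\cdot A=\sum_l\xi_lA_l$ and $A-m=(A_l-m_lI)_l$. Direct sums and orthogonal conjugation act on each component. A map $G:S^n_d\to S^n$ is *equivariant* if $G(U^TAU)=U^TG(A)U$ for all orthogonal $U$, and a real function is *invariant* if conjugation does not change it. We abbreviate $D^jG(A)[H,\dots,H]$ to $D^jG(A)[H^j]$.

Given $A\in S^n_d$ and $m\in\mathbb R^d$, set

$$X_l=A_l-m_lI,\qquad \Delta=\sum_lX_l^2,\qquad R=(I+\Delta)^{-1}.$$

The matrix $\Delta$ is used in [7] to locate approximate joint eigenvectors. Note that $\|X_lR^{1/2}\|_\infty\le1$. For integers $p>d/2$, define

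$$N_p(A)=c_p\int_{\mathbb R^d}R^p\,dm,\qquad c_p^{-1}=\int_{\mathbb R^d}(1+|m|^2)^{-p}\,dm .$$

Then $c_{p+1}=2p\,c_p/(2p-d)$, and $N_p(A)=I$ when $A$ is commuting. Our first lemma is a matrix form of the diamagnetic inequality, proved by the usual method [17].

**Lemma 2.1** *For every $A\in S^n_d$ we have $0\le N_p(A)\le I$.*

**Proof.** For $s>0$, the Lie product formula gives

$$e^{-s\Delta}=\lim_{M\to\infty}\big(e^{-sX_1^2/M}\cdots e^{-sX_d^2/M}\big)^M.$$

Each factor equals $\mathbb E\,e^{i\tau X_l}$, where $\tau$ is a centered Gaussian of variance $2s/M$. The $M$-th product is therefore $\mathbb E[Ue^{-i\sigma\cdot m}]$. Here $U$ is a random unitary matrix not involving $m$, and $\sigma$ is a centered Gaussian vector with covariance $2sI$.

The Fourier transform of $e^{-\epsilon|m|^2}$ is positive. Hence the integral of this product against $e^{-\epsilon|m|^2}$ has norm at most

$$\mathbb E\int e^{-\epsilon|m|^2-i\sigma\cdot m}\,dm=\int e^{-(s+\epsilon)|m|^2}dm.$$

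Letting $M\to\infty$ and then $\epsilon\to0$, we get $\int e^{-s\Delta}dm\le \big(\int e^{-s|m|^2}dm\big)I$. Now multiply by $s^{p-1}e^{-s}/\Gamma(p)$ and integrate over $s$. ■

We measure the failure of $A$ to commute by

$$\varphi(A)=\operatorname{tr}\big(I-N_q(A)\big),\qquad q=(k+1)(d+1).$$

This function is invariant, nonnegative, and zero on commuting tuples. It is smooth, because $R^q$ and its derivatives in $A$ are $O(|m|^{-2q})$, locally uniformly in $A$.

**Lemma 2.2** *The following hold for every $A\in S^n_d$.*

*(i) The function $s\mapsto\varphi(sA)$ is nondecreasing for $s>0$.*

*(ii) $\operatorname{tr}(I-N_{d+1}(A))\le\varphi(A)$, and $\big\|\int X_lR^{d+1}X_l\,dm\big\|_\infty\le C(1+\varphi(A))$ for each $l$.*

*(iii) If $\varphi(A)\le\frac12$, then $|D^j\varphi(A)[H^j]|\le C\|H\|_2^j$ for $1\le j\le k$.*

**Proof.** Since $\Delta R^{p+1}=R^p-R^{p+1}$, we have

$$\delta_p:=\int\operatorname{tr}\big(2p\,\Delta R^{p+1}-d\,R^p\big)\,dm=\frac{2p-d}{c_p}\big(\operatorname{tr}N_p-\operatorname{tr}N_{p+1}\big).\tag{1}$$

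Apply the divergence theorem to the vector field $m\mapsto(\operatorname{tr}X_lR^p)_l$. The boundary term vanishes because $2p>d$. Using $\partial R/\partial m_l=2RX_lR$, we find

$$d\int\operatorname{tr}R^p\,dm=2\sum_{l}\sum_{a=1}^p\int\operatorname{tr}\big(X_lR^aX_lR^{p+1-a}\big)\,dm.$$

For each $m$, use an orthonormal eigenbasis of $R$, with eigenvalues $r_i$. Substitution in (1) gives

$$\delta_p=\sum_l\sum_{a=1}^p\int\sum_{i,j}(X_l)_{ij}^2\,(r_i^a-r_j^a)(r_i^{p+1-a}-r_j^{p+1-a})\,dm.\tag{2}$$

Every term is nonnegative.

(i) A change of variables gives $\operatorname{tr}N_q(sA)=c_qs^d\int\operatorname{tr}(I+s^2\Delta)^{-q}dm$. Its derivative at $s=1$ is $-c_q\delta_q\le0$. As $A$ is arbitrary, the claim follows.

(ii) By (1) and (2), $\operatorname{tr}N_p$ is nonincreasing in $p$. This proves the first claim. Together with $\operatorname{tr}N_d\le n$, it also gives $\delta_d\le C\varphi(A)$.

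Put $Q=R^{(d+1)/2}$. For $r,s>0$, the Cauchy–Schwarz inequality gives

$$(r^{(d+1)/2}-s^{(d+1)/2})^2\le C(r-s)(r^d-s^d).$$

The terms with $a=1$ in (2) therefore show that $\int\|QX_l-X_lQ\|_2^2\,dm\le C\delta_d$. For a unit vector $v$ we have $|X_lQv|^2\le v^TR^dv$. By Lemma 2.1,

$$\int|QX_lv|^2dm\le2\int v^TR^dv\,dm+C\delta_d\le C(1+\varphi(A)).$$

(iii) First suppose that $\varphi(A)\le1$ and $2\le j\le k+1$. We have

$$DR[H]=-\sum_lR(X_lH_l+H_lX_l)R,\qquad DX_l[H]=H_l.$$

Thus $D^j(\operatorname{tr}R^q)[H^j]$ is a signed sum of at most $C$ traces of products. Each product contains $j$ components of $H$ and at least $q$ factors $R$.

Read a product cyclically. Between two consecutive components of $H$ there is either nothing or a block $X_l^aR^pX_{l'}^b$, with $a,b\in\{0,1\}$ and $p\ge1$. Every block has norm at most one, and some block has $p\ge q/j\ge d+1$. Its two neighbours $H_r$ and $H_s$ are different factors of the product, since $j\ge2$. The trace is therefore bounded in absolute value by

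$$\|H_rX_l^aR^{p/2}\|_2\;\|R^{p/2}X_{l'}^bH_s\|_2\;\|H\|_2^{j-2}.$$

By Lemma 2.1, part (ii), and $R^p\le R^{d+1}$, each of the first two factors has $L^2(dm)$ norm at most $C\|H\|_2$. This proves the estimate for $j\ge2$ on the whole set $\{\varphi\le1\}$.

Now let $\varphi(A)\le\frac12$, and let $K>0$ be the constant just obtained for $j=2$. Put $\gamma=\|\nabla\varphi(A)\|_2$ and move from $A$ at unit speed in the direction $-\nabla\varphi(A)$. As long as $\varphi\le1$, its value at time $s$ is at most $\frac12-\gamma s+\frac12Ks^2$. This bound therefore persists until $s=\gamma/K$. Since $\varphi\ge0$, we conclude that $\gamma^2\le K$. ■

The next lemma supplies our substitute for the distance to the commuting tuples.

**Lemma 2.3** *There are invariant functions $\Theta:S^n_d\to[0,1]$ and $\rho:S^n_d\to[0,\infty)$, with $\Theta$ smooth and $\rho$ zero on commuting tuples, that have the following properties.*

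*(i) $|D^j\Theta(A)[H^j]|\le C\|H\|_2^j$ for $1\le j\le k$.*

*(ii) $\Theta(A/s)=0$ if $0<s<\rho(A)$, and $\Theta(A/s)=1$ if $s>4\rho(A)$. In both cases all derivatives of $\Theta$ vanish at $A/s$.*

*(iii) For each $s>\rho(A)$ there are a tuple $A'$ and a commuting tuple $B$ of real symmetric matrices such that $\|A\oplus A'-B\|_\infty\le Cs$.*

**Proof.** Define

$$\Phi(A)=\varphi(A)+\int_1^\infty\varphi(A/s)\,s^{-1/2}\,ds.$$

Since $\varphi$ is smooth and $\varphi(0)=0$, the integral converges and $\Phi$ is smooth. By Lemma 2.2, $\Phi$ is nondecreasing along rays, and its derivatives of orders $1,\dots,k$ are bounded by $C$ on $\{\Phi\le\frac12\}$. Splitting the integral for $\Phi(4A)$ at $s=4$ gives

$$\Phi(4A)\ge2\Phi(A).\tag{3}$$

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Put

$$\Theta=\theta\circ\Phi,\qquad\rho(A)=\inf\{s>0:\Phi(A/s)\le\tfrac12\}.$$

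The chain rule gives (i), and (3) gives (ii).

For (iii) we may scale so that $s=1$, and then $\varphi(A)\le\frac12$. Define

$$W_0:\mathbb R^n\to L^2(\mathbb R^d;\mathbb R^n),\qquad (W_0v)(m)=c_{d+1}^{1/2}R^{(d+1)/2}v.$$

By Lemmas 2.1 and 2.2(ii), the matrix $N=W_0^*W_0=N_{d+1}(A)$ lies between $\frac12I$ and $I$. Write $m_l$ also for multiplication by the $l$-th coordinate. The operator $Z_l=m_lW_0-W_0A_l$ sends $v$ to $-c_{d+1}^{1/2}R^{(d+1)/2}X_lv$, so $\|Z_l\|_\infty\le C$ by Lemma 2.2(ii).

It follows that $A_lN-NA_l=W_0^*Z_l-Z_l^*W_0$ has norm at most $C$. Expanding $N^{-1/2}$ in powers of $I-N$, we get the same kind of bound for the commutator of $A_l$ with $N^{-1/2}$. Hence $W=W_0N^{-1/2}$ is an isometry satisfying $\|m_lW-WA_l\|_\infty\le C$.

Since $W$ has finite rank, there is a measurable $b:\mathbb R^d\to\mathbb R^d$ with finitely many values such that $\|(b_l-m_l)W\|_\infty\le1$ for all $l$. The functions $1_{\{b=y\}}Wv$ span a finite-dimensional space containing the range of $W$. Let $B_l$ be multiplication by $b_l$ on this space. The tuple $B$ is commuting, and $Y_l=B_lW-WA_l$ has norm at most $C$.

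Finally, set $P=I-WW^*$ and $\tilde A_l=WA_lW^*+PB_lP$. In a suitable orthonormal basis $\tilde A=A\oplus A'$. Moreover $B_l-\tilde A_l=Y_lW^*+WY_l^*P$, which has norm at most $C$. ■

## 3 A smooth calculus for noncommuting matrices

We use the standard Littlewood–Paley decomposition. Fix a real $\omega\in\mathcal C_c^\infty((\frac12,2))$ with $\int_0^\infty\omega(s)\,ds/s=1$. Normalize the Fourier transform so that $g(x)=\int\hat g(\eta)e^{i\eta\cdot x}d\eta$. For a continuous, compactly supported real function $g$, define $g_t$ by $\hat g_t(\eta)=\omega(t|\eta|)\hat g(\eta)$.

Then $\int_a^bg_t\,dt/t\to g$ uniformly as $a\to0$ and $b\to\infty$. Also $\|g_t\|_\infty=O(t^{-d})$ as $t\to\infty$. Whenever the right sides are finite, we have

$$\|D^jg_t\|_\infty\le Ct^{-j}\|g_t\|_\infty,\qquad\|g_t\|_\infty\le Ct^j\|D^jg\|_\infty,\qquad\|g_t\|_\infty\le Ct^{k+\alpha}[D^kg]_\alpha.\tag{4}$$

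Here $0\le j\le k$, and $[\,\cdot\,]_\alpha$ is the Hölder seminorm of order $\alpha\in(0,1)$. The homogeneous $B^j_{\infty,1}$ seminorm is

$$\beta_j(g)=\int_0^\infty t^{-j}\|g_t\|_\infty\frac{dt}t.$$

Put $M=2k+4$. Let $\zeta=(\zeta_1,\dots,\zeta_M)$ be a standard Gaussian vector in the subspace $\sum_r\zeta_r=0$ of $(\mathbb R^d)^M$. For $A\in S^n_d$, define

$$G_t(A)=\int\hat g_t(\eta)\;\mathbb E\prod_{r=1}^M\exp\Big(i\Big(\frac\eta M+\frac{\zeta_r}t\Big)\cdot A\Big)\,d\eta,\tag{5}$$

with the product taken in increasing order of $r$. The map $G_t$ is smooth and equivariant, respects direct sums, and depends linearly on $g$. For commuting $A$ the $\zeta_r$ cancel, so $G_t(A)=g_t(A)$. Without the $\zeta_r$, formula (5) would be the Weyl calculus. The random averaging is what makes the next estimate possible.

**Lemma 3.1** *The matrix $G_t(A)$ is real and symmetric. Let $0\le j\le k+1$, and let $p,p_1,\dots,p_j\in[1,\infty]$ satisfy $1/p\le\sum_r1/p_r$. Then, for all tuples $H^{(1)},\dots,H^{(j)}$,*

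$$\|D^jG_t(A)[H^{(1)},\dots,H^{(j)}]\|_p\le Ct^{-j}\|g_t\|_\infty\prod_r\|H^{(r)}\|_{p_r}.$$

**Proof.** By scaling, assume $t=1$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$ and put

$$V_m=\mathbb E\,e^{i\xi\cdot(A-m)}=\mathbb E\cos\big(\xi\cdot(A-m)\big).$$

This is a real symmetric matrix. It and its derivatives in $A$ are Schwartz functions of $m$, locally uniformly in $A$. Since $e^{i\xi\cdot A}$ is unitary, Plancherel's theorem gives $\int|V_mv|^2dm=\pi^{d/2}|v|^2$ for every vector $v$. By the Cauchy–Schwarz inequality, every bounded complex function $\psi$ satisfies

$$\Big\|\int\psi(m)V_m^2\,dm\Big\|_\infty\le\pi^{d/2}\|\psi\|_\infty.\tag{6}$$

The spectrum of $g_1$ lies in $|\eta|\le2$. Convolving $g_1$ with a fixed real Schwartz function therefore gives a function $h$ such that $h*e^{-M|\cdot|^2/2}=g_1$ and $\|h\|_\infty\le C\|g_1\|_\infty$. We claim that

$$G_1(A)=\int h(m)V_m^M\,dm.\tag{7}$$

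To see this, take independent copies $\xi_1,\dots,\xi_M$ of $\xi$, with sum $\eta$. The right side of (7) equals $(2\pi)^d\,\mathbb E[\hat h(\eta)\prod_re^{i\xi_r\cdot A}]$. The vector $(\xi_r-\eta/M)_r$ is independent of $\eta$ and has the law of $\zeta$. The product of $(2\pi)^d\hat h$ with the density of $\eta$ is $\hat g_1$. This proves (7), and shows that $G_1(A)\in S^n$.

Now differentiate (7) $j$ times by the product rule. The $M$ factors form $k+2$ disjoint adjacent pairs. In each resulting term, at least one pair is undifferentiated. Keep that pair, and write every other factor as the expectation of $e^{-i\xi_r\cdot m}$ times the appropriate derivative of $e^{i\xi_r\cdot A}$. The term becomes

$$\mathbb E\Big[Y\Big(\int h(m)e^{-i\sigma\cdot m}V_m^2\,dm\Big)Z\Big],$$

where $\sigma$ is the sum of the $\xi_r$ used, and $Y$ and $Z$ do not depend on $m$.

By (6), the middle factor has operator norm at most $C\|g_1\|_\infty$. By Duhamel's formula, $Y$ and $Z$ are averages of products of unitary matrices and factors $\xi_r\cdot H^{(s)}$. Between them, each $H^{(s)}$ occurs exactly once. Hölder's inequality for Schatten norms and the finiteness of Gaussian moments complete the proof. ■

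**Theorem 3.2** *Let $g$ be continuous and compactly supported, with $\beta_k(g)<\infty$. Then*

$$Eg(A)=\int_0^\infty G_t(A)\,\frac{dt}t$$

*defines an equivariant $\mathcal C^k$ map $S^n_d\to S^n$. It is linear in $g$, respects direct sums, and equals $g(A)$ on commuting tuples. For $0\le j\le k$ and exponents as in Lemma 3.1,*

$$\|D^jEg(A)[H^{(1)},\dots,H^{(j)}]\|_p\le C\beta_j(g)\prod_r\|H^{(r)}\|_{p_r}.$$

*If $D^kg$ is Hölder continuous of order $\alpha\in(0,1)$, then, in each of the same multilinear norms,*

$$\|D^kEg(A)-D^kEg(B)\|\le\frac{C}{\alpha(1-\alpha)}\,[D^kg]_\alpha\,\|A-B\|_\infty^\alpha .$$

**Proof.** Compact support and $\beta_k(g)<\infty$ imply $\beta_j(g)<\infty$ for $0\le j\le k$. By Lemma 3.1 we may differentiate $k$ times under the integral. This gives every claim except the last.

Put $\delta=\|A-B\|_\infty$. Lemma 3.1, for the orders $k$ and $k+1$, together with (4), gives

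$$\|D^kG_t(A)-D^kG_t(B)\|\le C[D^kg]_\alpha\,t^\alpha\min(1,\delta/t).$$

Integration against $dt/t$ proves the last claim. ■

In particular, $\|Eg(A)-Eg(B)\|_p\le C\beta_1(g)\|A-B\|_p$ for arbitrary tuples and all $1\le p\le\infty$. This is the estimate that fails for the ordered calculus in [1, 15]. For commuting matrices it recovers the Lipschitz estimate of [13].

## 4 Extension without loss of smoothness

If $g$ is only $\mathcal C^k$, Lemma 3.1 allows every dyadic scale to contribute a constant to the $k$-th derivative. We show that the scales above $\rho(A)$ have a bounded sum, and then discard the small scales.

Call a seminorm $\|\cdot\|_*$ on matrices *admissible for the order $j$* if it is one of the following:

- the operator norm, for $j\ge0$;
- the Frobenius norm, for $j\ge1$;
- the absolute value of the trace, for $j\ge2$.

For such a seminorm and $j\le k$, Lemma 3.1 and (4) give

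$$\|D^jG_t(A)[H^j]\|_*\le C\|D^jg\|_\infty\|H\|_2^j,\tag{8}$$

$$\|D^{j+1}G_t(A)[Z,H^j]\|_*\le Ct^{-1}\|D^jg\|_\infty\|Z\|_\infty\|H\|_2^j.\tag{9}$$

We first treat commuting tuples.

**Lemma 4.1** *Let $g\in\mathcal C_c^\infty(\mathbb R^d)$, $0\le j\le k$ and $s>0$. If $A$ is commuting, then for every tuple $H$ and every admissible seminorm,*

$$\Big\|\int_s^\infty D^jG_t(A)[H^j]\,\frac{dt}t\Big\|_*\le C\|D^jg\|_\infty\|H\|_2^j.\tag{10}$$

**Proof.** We may assume that $A$ is diagonal, with joint eigenvalues $x_a$. Write $H_{ab}\in\mathbb R^d$ for the vector of $(a,b)$ entries of $H$.

Apply Duhamel's formula to the factors in (5). The $(a_0,a_j)$ entry of $D^jG_t(A)[H^j]$ becomes a sum, over $a_1,\dots,a_{j-1}$, of multilinear forms in $H_{a_0a_1},\dots,H_{a_{j-1}a_j}$. Each coefficient of these forms is an integral of expressions

$$J_t=\int\hat g_t(\eta)\,\eta^\alpha\;\mathbb E\Big[(\zeta/t)^\beta\exp\Big(i\sum_r\big(\tfrac\eta M+\tfrac{\zeta_r}t\big)\cdot y_r\Big)\Big]d\eta .$$

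Here $\alpha$ and $\beta$ are multi-indices with $|\alpha|+|\beta|=j$, and the $y_r$ are convex combinations of $x_{a_0},\dots,x_{a_j}$. The integrating measure does not depend on $t$ and has total variation at most $C$. We claim that, for any fixed $y_1,\dots,y_M$,

$$\Big|\int_s^\infty J_t\,\frac{dt}t\Big|\le C\|D^jg\|_\infty.\tag{11}$$

Let $\bar y$ be the mean of the $y_r$, and put $w=(y_r-\bar y)_r$. Then $J_t=\kappa(w/t)\,u_t$, where

$$\kappa(w)=\mathbb E[\zeta^\beta e^{i\zeta\cdot w}],\qquad u_t=t^{-|\beta|}\int\hat g(\eta)\,\omega(t|\eta|)\,\eta^\alpha e^{i\eta\cdot\bar y}\,d\eta.$$

By (4), $|u_t|\le C\|D^jg\|_\infty$. The function $\kappa$ is a Schwartz function on the subspace $\sum_rw_r=0$. Hence

$$\big|\kappa(w/t)-\kappa(0)1_{\{t\ge|w|\}}\big|\le C\min(|w|/t,\;t/|w|),$$

where the right side is read as zero if $w=0$. Its integral against $dt/t$ is at most $C$. It remains to bound $\kappa(0)\int_a^\infty u_t\,dt/t$, uniformly in $a>0$.

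If $|\beta|$ is odd, then $\kappa(0)=0$. If $|\beta|$ is even, then $\eta^\alpha|\eta|^{|\beta|}$ is a homogeneous polynomial of degree $j$, and

$$\int_a^\infty u_t\frac{dt}t=\int\hat g(\eta)\,\eta^\alpha|\eta|^{|\beta|}\chi(a\eta)\,e^{i\eta\cdot\bar y}\,d\eta,\qquad\chi(\eta)=\int_{|\eta|}^\infty\tau^{-|\beta|}\omega(\tau)\frac{d\tau}\tau.$$

The function $\chi$ is constant near the origin, smooth, and compactly supported. So the last integral is a combination of $j$-th derivatives of $g$, convolved with a kernel whose $L^1$ norm is independent of $a$. This proves (11).

Let $|H|$ be the matrix with entries $|H_{ab}|$. By (11), the matrix in (10) is bounded entrywise by $C\|D^jg\|_\infty|H|^j$. When $j=0$ it is diagonal, and we are done. Otherwise we use $\||H|^j\|_2\le\|H\|_2^j$ for $j\ge1$, and $\operatorname{tr}|H|^j\le\|H\|_2^j$ for $j\ge2$. ■

**Lemma 4.2** *Inequality (10) holds for every $A\in S^n_d$ and every $s>\rho(A)$.*

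**Proof.** Take $\tilde A=A\oplus A'$ and $B$ from Lemma 2.3(iii), and put $\tilde H=H\oplus0$. By (9),

$$\int_s^\infty\big\|D^jG_t(\tilde A)[\tilde H^j]-D^jG_t(B)[\tilde H^j]\big\|_*\frac{dt}t\le C\|D^jg\|_\infty\|H\|_2^j\int_s^\infty\frac st\,\frac{dt}t.$$

The last integral equals one. Lemma 4.1, applied to $B$, now gives (10) for $\tilde A$ and $\tilde H$.

Since $G_t$ respects direct sums, $D^jG_t(\tilde A)[\tilde H^j]=D^jG_t(A)[H^j]\oplus0$ for $j\ge1$. For $j=0$, the matrix $G_t(A)$ is a diagonal block of $G_t(\tilde A)$. In either case (10) follows for $A$. ■

We can now prove the main result.

**Theorem 4.3** *For each $n$ there are linear operators $E_1$ and $E_n$ that take every compactly supported $g\in\mathcal C^k(\mathbb R^d)$ to an equivariant $\mathcal C^k$ map $S^n_d\to S^n$ equal to $g(A)$ on commuting tuples. For all $A,H\in S^n_d$ they satisfy:*

*(i) $\;\|D^jE_1g(A)[H^j]\|_\infty\le C\,\|D^jg\|_\infty\|H\|_2^j\;$ for $0\le j\le k$;*

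*(ii) $\;\|D^jE_ng(A)[H^j]\|_2\le C\log(2n)\,\|D^jg\|_\infty\|H\|_2^j\;$ for $1\le j\le k$;*

*(iii) $\;|\operatorname{tr}D^jE_ng(A)[H^j]|\le C\log(2n)\,\|D^jg\|_\infty\|H\|_2^j\;$ for $2\le j\le k$.*

*The constant $C$ depends only on $d$ and $k$.*

**Proof.** First let $g\in\mathcal C_c^\infty(\mathbb R^d)$. For $L\ge1$, define

$$E_Lg(A)=\int_0^\infty\Theta\Big(\frac A{Lt}\Big)\,G_t(A)\,\frac{dt}t.\tag{12}$$

We have $\|g_t\|_\infty=O(\min(t^{k+1},t^{-d}))$. By Lemmas 2.3 and 3.1, we may therefore differentiate (12) under the integral $k$ times, and $E_Lg$ is $\mathcal C^k$. It is equivariant and linear in $g$. For commuting $A$ the cutoff is identically one, so $E_Lg(A)=g(A)$.

Fix $A$, an order $j$, and an admissible seminorm. Write $\rho=\rho(A)$ and normalize so that $\|D^jg\|_\infty=\|H\|_2=1$. We have $\|\cdot\|_*\le\nu\|\cdot\|_\infty$, where $\nu$ is $1$, $\sqrt n$ or $n$ in the three cases. The product rule gives two kinds of terms in $D^jE_Lg(A)[H^j]$.

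*Case I: the cutoff is not differentiated.* If $\rho=0$, the cutoff is one for all $t$, and we let $s\to0$ in Lemma 4.2. If $\rho>0$, the cutoff vanishes for $t<\rho/L$ and equals one for $t>4\rho$. The range $t>4\rho$ contributes at most $C$, by Lemma 4.2. The range $\rho/L\le t\le4\rho$ contributes at most $C\log(4L)$, by (8).

*Case II: the cutoff is differentiated $i\ge1$ times.* By Lemma 2.3(ii), the integrand vanishes unless $\rho\le Lt\le4\rho$. This range has measure at most $\log4$ with respect to $dt/t$. By Lemma 2.3(i), Lemma 3.1 and (4), the integrand has operator norm at most

$$C(Lt)^{-i}\,t^{-(j-i)}\,t^{j}\le C/L.$$

These terms therefore contribute at most $C\nu/L$.

Together, the two cases give

$$\|D^jE_Lg(A)[H^j]\|_*\le C\Big(\log(4L)+\frac\nu L\Big)\|D^jg\|_\infty\|H\|_2^j.\tag{13}$$

Now let $g$ be compactly supported and $\mathcal C^k$. Its mollifications converge to it uniformly, with all derivatives up to order $k$. By (13) and polarization, their images under $E_L$ converge in the same sense. We define $E_Lg$ to be the limit, which inherits all the properties above. Taking $L=1$ in (13) gives (i), and taking $L=n$ gives (ii) and (iii). ■

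**Note 4.4** The Frobenius norm on the right of (i) cannot be replaced by the operator norm. For $d=1$ every tuple is commuting, and that estimate fails already for $j=1$; see [2].

## 5 Joint spectral functions

For $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, let $\operatorname{Diag}x$ be the diagonal tuple with these joint eigenvalues. For $A\in S^n_d$, let $\operatorname{diag}A\in(\mathbb R^d)^n$ be its diagonal. We say that an invariant function $F$ on $S^n_d$ *extends* a symmetric function $f$ on $(\mathbb R^d)^n$ if $F(\operatorname{Diag}x)=f(x)$ for all $x$.

A Slater determinant turns any joint spectral function into a matrix coefficient of the functional calculus in $nd$ variables.

**Theorem 5.1** *A symmetric function $f:(\mathbb R^d)^n\to\mathbb R$ is $\mathcal C^k$ if and only if some invariant $\mathcal C^k$ function on $S^n_d$ extends it.*

**Proof.** One direction follows by restricting to diagonal tuples. For the other, suppose first that $f$ has compact support.

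On $(\mathbb R^n)^{\otimes n}$, let $A_l^{(a)}$ act as $A_l$ in the $a$-th factor and as the identity in the others. The $nd$-tuple $\mathbf A=(A_l^{(a)})_{a,l}$ depends linearly on $A$. Put

$$\psi=\frac1{\sqrt{n!}}\sum_\sigma\operatorname{sgn}(\sigma)\,e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(n)},\qquad F(A)=\psi^T\,E_1f(\mathbf A)\,\psi,$$

where $E_1$ is given by Theorem 4.3 in $nd$ variables. Then $F$ is $\mathcal C^k$. It is invariant because $U^{\otimes n}\psi=\pm\psi$ for orthogonal $U$.

If $A=\operatorname{Diag}x$, then $\mathbf A$ is diagonal. The matrix $f(\mathbf A)$ multiplies the summand of $\psi$ indexed by $\sigma$ by $f(x_{\sigma(1)},\dots,x_{\sigma(n)})=f(x)$. Thus $F$ extends $f$.

For general $f$, take a locally finite smooth partition of unity $(\chi_i)$ on $\mathbb R$ with compact supports. Take also a locally finite family of smooth functions $\tilde\chi_i$, each equal to one on the support of $\chi_i$. If $F_i$ extends $\chi_i(|x|^2)f(x)$, then $\sum_i\tilde\chi_i(\|A\|_2^2)F_i(A)$ extends $f$. ■

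This argument uses only the qualitative content of Theorem 4.3, and its constants depend on $n$. At second order we can preserve the constants exactly, by adapting the conjugacy argument that Lewis [10] used for one matrix.

**Theorem 5.2** *Let $a<b$, and let $f:(\mathbb R^d)^n\to\mathbb R$ be symmetric. Suppose that $f-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-f$ are convex. Then $f$ has an invariant extension $F$ such that $F-\frac a2\|\cdot\|_2^2$ and $\frac b2\|\cdot\|_2^2-F$ are convex.*

**Proof.** After subtracting a quadratic and scaling, we may take $a=0$ and $b=1$. The hypothesis then says that $f$ is convex with a $1$-Lipschitz gradient. Equivalently, $f=(h+\frac12|\cdot|^2)^*$ for a proper closed convex function $h$, where the star denotes the Fenchel conjugate. The function $h$ is symmetric. Define

$$\tilde h(B)=\sup_{U\text{ orthogonal}}h\big(\operatorname{diag}(U^TBU)\big),\qquad F=\big(\tilde h+\tfrac12\|\cdot\|_2^2\big)^*.$$

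The function $\tilde h$ is closed, convex and invariant. The diagonal of $U^T(\operatorname{Diag}y)U$ is obtained from $y$ by a doubly stochastic matrix. Birkhoff's theorem therefore gives $\tilde h(\operatorname{Diag}y)=h(y)$, and in particular $\tilde h$ is proper. Hence $F$ is invariant and convex, with a $1$-Lipschitz gradient.

In the supremum defining $F(\operatorname{Diag}x)$, replace $B$ by its diagonal part. This preserves the inner product with $\operatorname{Diag}x$, and increases neither $\tilde h(B)$ nor $\|B\|_2$. The supremum can thus be restricted to diagonal tuples, where it equals $f(x)$. ■

## 6 Examples and a conjecture

We first identify what remains of the Hessian formula of [11] when $d>1$. Let $F$ be an invariant $\mathcal C^2$ extension of $f$. Invariance under diagonal sign matrices removes the cross terms, so

$$D^2F(\operatorname{Diag}x)[H,H]=D^2f(x)[\operatorname{diag}H,\operatorname{diag}H]+\sum_{a\ne b}H_{ab}^TQ_{ab}H_{ab}$$

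for some symmetric $d\times d$ matrices $Q_{ab}=Q_{ba}$. Differentiating the equivariance of $\nabla F$ along a rotation in the $(a,b)$ plane gives

$$Q_{ab}(x_a-x_b)=\nabla_{x_a}f(x)-\nabla_{x_b}f(x).$$

For $d=1$ and $x_a\neq x_b$, this determines $Q_{ab}$ as the divided difference in [11]. For $d>1$ it is a secant equation, which fixes $Q_{ab}$ in one direction only.

Our second example shows that no logarithm is needed if we only compare commuting tuples. Let $A$ and $B$ each be commuting, with joint eigenpairs $(x_a,u_a)$ and $(y_b,v_b)$. Put $H=B-A$ and $H(u,v)=(u^TH_lv)_l$. As in Kergin interpolation [12], let $g^{[j]}(z_0,\dots,z_j)$ be the integral of $D^jg(\sum_is_iz_i)$ over the standard simplex, of total mass $1/j!$. Define

$$T_j=\sum_{a_0,\dots,a_j}g^{[j]}(x_{a_0},\dots,x_{a_j})\big[H(u_{a_0},u_{a_1}),\dots,H(u_{a_{j-1}},u_{a_j})\big]\,u_{a_0}u_{a_j}^T.$$

Let $T'_j$ be the same sum with the last eigenpair taken from $B$. Then $T_0=g(A)$ and $T'_0=g(B)$. We have $H(u_a,v_b)=(y_b-x_a)\,u_a^Tv_b$ and

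$$g^{[j]}(\dots,y)-g^{[j]}(\dots,x)=g^{[j+1]}(\dots,x,y)[\,\cdot\,,y-x].$$

Expanding each eigenbasis in the other therefore gives $T'_j-T_j=T'_{j+1}$. Bounding $T'_k$ entrywise, as in Lemma 4.1, we obtain

$$\Big\|g(B)-\sum_{j<k}T_j\Big\|_2\le\frac1{k!}\,\|D^kg\|_\infty\,\|B-A\|_2^k .$$

This estimate and Theorem 5.2 suggest that both limitations mentioned in the introduction can be removed. We have not proved this.

**Conjecture 6.1** *For a suitable extension operator, parts (ii) and (iii) of Theorem 4.3 hold without the factor $\log 2n$. Moreover, every symmetric $f\in\mathcal C^k((\mathbb R^d)^n)$ has an invariant $\mathcal C^k$ extension $F$ with $\sup\|D^kF\|\le C(d,k)\sup\|D^kf\|$, in the Euclidean norms.*
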